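# Interactive Proofs Below the Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amit, Goldwasser and Rothblum introduced interactive proofs in which each party sees its own persistently noisy copy of the data. They obtain no general protocol once the prover is noisy, and their protocols for specific problems need the noise rate to be smaller than the accuracy being verified. We show that this *noise floor* is inherent with one prover, and that a second prover removes it.

Our main theorem applies to an *arbitrary* algorithm whose answer on a noisy copy of an $n$-bit input is correct except with probability $e^{-k}$. Two provers each send one noisy copy, and one of them may cheat with full knowledge of the clean input. An efficient verifier reads $O(n/k)$ random bits of its own copy, and either obtains a correct answer or identifies the cheater. The noise rates may be unknown, different, and arbitrarily close to $1/2$. The bound $n/k$ is optimal. It is constant when the error is exponentially small, whereas with one prover the verifier may need $n^{0.99}$ queries, even with unlimited communication and computational soundness. The proof rests on a next-bit lemma for noisy strings that avoids the loss of the hybrid argument.

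We also study the floor in one-prover PAC verification. For every concept class, verification far below the floor implies learning without a prover. For heavy Fourier coefficients, under LPN, the threshold is exactly $\eta=\varepsilon/2$. The previous protocol required $\eta=O(\varepsilon^4)$.

## 1 Introduction

An interactive proof of proximity [RVW13] lets a verifier check a claim about data that it cannot afford to read. Amit, Goldwasser and Rothblum [AGR26] asked what remains of this idea when the honest parties never see the data itself. In their model each party holds a separate copy, in which every bit has been flipped independently with constant probability. Reading a bit again does not help. A cheating prover knows the clean data.

Their answer is mostly negative. They obtain a general protocol only when the honest prover is noiseless and the verifier knows its own noise rate. With a noisy prover they handle three specific problems, and in each the noise rate $\eta$ must be smaller than the accuracy parameter $\varepsilon$. The reason is what they call the cheating budget. The verifier must forgive an $\eta$ fraction of errors, and a cheating prover puts its errors where they matter. Random noise thus becomes as harmful as adversarial noise. We call the resulting limit on accuracy the *noise floor*.

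The floor excludes the usual reason for collecting a large noisy dataset. Random errors cancel, so a million labels with 10% noise can determine a quantity to within 1%. Can such a conclusion be verified?

We show that with one prover it cannot, in general. We then show that one independent replication is enough, for every efficient analysis of the data.

### 1.1 The Proposed Model

We keep the noise model of [AGR26] and add a competing prover, as in refereed games [FK97, CRR13]. Let $A$ be a real-valued algorithm designed for data with noise rate $\eta^\star$. An interval $I$ is *$k$-typical* for an input $x$ if $A$, run on an $\eta^\star$-noisy copy of $x$, lands outside $I$ with probability at most $e^{-k}$. For a decision problem, $I$ is a single point.

**Definition 1.1** (Refereed noisy proof, informal version of Definition 2.1)**.** *A verifier and two provers hold independent noisy views of $x$, and know only upper bounds on the noise rates. One prover may be replaced by an unbounded cheater who knows $x$ and all the rates. The verifier must output a value in $I$ or accuse the cheater.*

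**Discussion on the model.** The verifier knows neither $I$ nor which prover is honest. The cheater does not see the noise of the other parties. One may think of two laboratories that submit their measurements separately to an auditor.

An accusation is as useful as an answer. It leaves the verifier with a genuine noisy copy of the whole input, which it can analyze directly.

### 1.2 Results

#### 1.2.1 Impossibility with One Prover

The lower bounds of [AGR26] for proofs of proximity concern communication. They use a cryptographic assumption, and a language that is hard to decide from noisy data. We show a different obstruction, which applies to easy problems and survives unlimited communication.

**Theorem 1.2** (Informal version of Theorem 3.2)**.** *For every constant noise rate there is a problem that is decidable in polynomial time from a noisy view, with error $e^{-\Omega(n)}$, but that requires $n^{0.99}$ verifier queries with one noisy prover. This holds even for a clean verifier, known rates and computational soundness.*

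#### 1.2.2 A General Positive Result

**Theorem 1.3** (Main theorem, informal version of Theorems 4.1 and 3.3)**.** *Suppose the honest prover's noise rate is bounded by a constant below $\eta^\star$, and the verifier's by any constant below $1/2$. Then every algorithm $A$ has a refereed noisy proof in which the provers simply send their views. The verifier reads $O(n/k)$ random positions of its own view and runs in polynomial time, using $A$ as a black box. No protocol achieves $o(n/k)$ queries in general.*

Nothing is assumed about $A$ beyond its error probability. In particular, it need not be smooth or shallow. When $k=\Omega(n)$ the verifier makes $O(1)$ queries, and the prover's rate may equal $\eta^\star$ (Remark 4.5). This covers the problem of Theorem 1.2.

For another example, let $\Phi$ be any statistic that changes by $O(1/n)$ when one bit is flipped, and let $A$ be any additive $\varepsilon$-approximation algorithm for $\Phi$. McDiarmid's inequality gives a typical interval of length $4\varepsilon$ with $k=\Omega(\varepsilon^2n)$. Hence $O(1/\varepsilon^2)$ queries suffice, however small $\varepsilon$ is compared with the noise. Every such statistic is as cheap to verify as a sample mean.

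Section 4.4 gives three extensions.

- With $N$ provers, only one of them honest, $O((n/k)\log N)$ queries suffice.
- If the provers post their messages on a shared board, the verifier's total running time drops to $(n/k)\cdot\mathrm{polylog}(n)$, without cryptography.
- The data may come from an unknown product distribution over any alphabet, provided that $A$ tolerates an arbitrarily small constant rate of contamination. This includes i.i.d. samples.

The provers' messages have linear length. We do not determine whether this is necessary.

#### 1.2.3 Noisy PAC Verification

We also return to the one-prover learning model of [AGR26]. There, heavy Fourier coefficients are verified to accuracy $\varepsilon$ when $\eta=O(\varepsilon^4)$, and an LPN barrier is shown for $\eta\ge\varepsilon$. We extend the barrier to all concept classes and close the gap.

**Theorem 1.4** (Informal version of Theorems 5.1 and 5.2)**.** *If a class is efficiently noisy PAC verifiable with excess error $\varepsilon$, then it is efficiently agnostically learnable from random examples alone, with excess error about $\varepsilon/\eta$. Heavy Fourier coefficients are efficiently verifiable when $\eta<\varepsilon/2$, and under LPN they are not when $\eta>\varepsilon/2$.*

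### 1.3 Technical Overview

**A test for fabricated noise.** Suppose weights $p_i$ are chosen online, each before coordinate $i$ is seen. Genuine noise is uncorrelated with such weights. So, after rescaling, the weighted sums of an honest view and of the verifier's view nearly agree. If we find online weights that correlate with the *difference* of the two submitted strings, then one string fails this test, and it is the cheater's.

The weights must come from $A$. The verifier runs $A$ on random mixtures of the two strings and takes the median $a$. If $a\in I$, it has an answer. Otherwise $A$ distinguishes random mixtures from the honest string, and Yao's hybrid argument [Yao82] gives a next-bit predictor. However, that argument guarantees only constant advantage *in total* over all $n$ coordinates, which a small sample cannot detect. The advantage ought to be $k$, but the obvious predictor achieving this must estimate exponentially small probabilities.

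**A next-bit lemma without loss.** Lemma 4.2 obtains advantage $\Omega(k)$ in polynomial time. The predictor keeps a private noisy copy of the string it is reading. Let $M$ be the probability that a random completion of this copy is classified as random. The predictor bets along the gradient of $1/M$, and tilts the noise in its copy *against* its own bets.

The tilt keeps $M$ inverse-polynomial, so $M$ can be estimated by sampling. If the process ran to the end, it would produce an event of probability $e^{-k}$. This requires a large total tilt, and therefore large bets. The potential $1/M$ shows that these bets roughly break even on the tilted copy. On the true string they therefore win $\Omega(k)$.

Noise is essential here. Without it, the distinguisher could be an oracle that recognizes one random string, which helps to predict only the last $O(\log n)$ bits.

**Unknown rates.** The three pairwise correlations among three independent views determine all three noise rates. This remains true when one of the views is adversarial.

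### 1.4 Related Work

Refereed delegation [FK97, CRR13] and refereed learning [CLW25] give the honest prover exact access to the input. Doubly-efficient debate [BIP24] allows stochastic oracles, but assumes a Lipschitz computation and resamples each query many times. Persistent noise forbids resampling. Chen, Kalai and Xi [CKX26] give one-prover protocols for robust oracle computations, with an oracle common to both parties.

Cover [Cov65] characterized the achievable performance of online predictors, using Lipschitz potentials that need not be efficiently computable. Steering a random string by estimated conditional expectations comes from tampering attacks [ACM+14]. The technique closest to ours is the computational concentration of measure of Etesami, Mahloujifar and Mahmoody [EMM20], who move a *random* string into a dense set. Our lemma handles an arbitrary string and converts the cost of moving it into prediction.

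Estimating error rates from agreement is classical [DS79]. The swap test in Theorem 4.8 follows the graph non-isomorphism protocol [GMW91]. Fact 3.1 abstracts the erasure attack of [AGR26, Section 5.4]. Theorem 5.2 uses the planted samples of [GRSY21, GJK+24] and the Fourier hashing of [GOS+11].

**Organization.** Section 2 contains definitions. Section 3 proves the lower bounds, and Section 4 proves the main theorem and its extensions. Section 5 treats PAC verification.

## 2 Refereed Noisy Proofs

Bits are $\pm1$. For $\mu\in[-1,1]^m$, let $\Pi(\mu)$ be the product distribution on $\{\pm1\}^m$ with mean $\mu$. An *$\eta$-noisy view* of $x$ is a sample of $\Pi((1-2\eta)x)$, and we call $1-2\eta$ its *correlation*. We write $\langle y,z\rangle$ for the average of the products $y_iz_i$.

**Definition 2.1** (Refereed noisy proof)**.** *Fix $A:\{\pm1\}^n\to\mathbb R$, a rate $\eta^\star$, a parameter $k$, and bounds $\eta_b^{\mathcal P},\eta_b^{\mathcal V}$. A* refereed noisy proof *with error $\delta$ is a protocol between a verifier and two provers, over private channels, that ends with a number or with an accusation of one prover. It must satisfy the following for every $x$ and each $h\in\{1,2\}$.*

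- ***Input access.*** *Prover $h$ follows the protocol on a noisy view of $x$ of any rate at most $\eta_b^{\mathcal P}$. The verifier queries an independent noisy view $v$ of any rate at most $\eta_b^{\mathcal V}$. Neither is told the rates. The other prover uses any strategy, which may depend on $x$ and on the rates.*
- ***Correctness.*** *Let $I$ be any interval with $\Pr_{u\sim\Pi((1-2\eta^\star)x)}[A(u)\notin I]\le e^{-k}$. With probability at least $1-\delta$, the verifier neither accuses $h$ nor outputs a number outside $I$.*

We take $A$ to be deterministic. For a randomized $A$, the verifier fixes the coins at random. By Markov's inequality the error is then at most $e^{-k/2}$, except with probability $e^{-k/2}$.

We use two standard facts. The first follows from Cauchy–Schwarz, and the second from the usual proof of Azuma's inequality.

**Fact 2.2** (Change of measure)**.** *For distributions $P,P_0$ and an event $S$, we have $P(S)^2\le P_0(S)\cdot\mathbb E_{P_0}[(P/P_0)^2]$. For one bit with mean $\mu'$ under $P$ and $\mu$ under $P_0$, the last expectation equals $1+(\mu'-\mu)^2/(1-\mu^2)$. Consequently,*

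$$\Pr_{\Pi(\rho'x)}[S]^2\le \Pr_{\Pi(\rho x)}[S]\cdot\exp\Big(\frac{n(\rho'-\rho)^2}{1-\rho^2}\Big).$$

**Fact 2.3.** *Suppose $|X_i|\le b$, and $p_i$ is determined before $X_i$ is drawn. Let $Z=\sum_ip_i(X_i-\mathbb E[X_i\mid\text{past}])$. Then*

$$\Pr\Big[|Z|\ge T\ \text{ and }\ \sum_ip_i^2\le V\Big]\le2e^{-T^2/(2b^2V)}.$$

## 3 Impossibility Results

### 3.1 One Noisy Prover

A prover can use its noise to erase any weak signal.

**Fact 3.1** (Masking)**.** *Let $g$ be a uniform string and $c$ an independent string. Form $x$ by setting $x_i=c_i$ with probability $2\eta$ and $x_i=g_i$ otherwise, independently for each $i$. Given $c$, the string $x$ is distributed as $\Pi(2\eta c)$. If $c$ is uniform, then $x$ is uniform and $g$ is an $\eta$-noisy view of $x$.*

*Proof.* The first claim is immediate. If $c$ is uniform, the products $x_ig_i$ are independent of $g$ and of each other, and each equals $-1$ with probability $\eta$. Since $g$ is uniform, $x$ is uniform and independent of these products. □

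**Theorem 3.2.** *Fix $\eta\in(0,1/2)$ and $\alpha\in(0,1)$. There are $\kappa>0$ and a polynomial-time $A:\{\pm1\}^n\to\{0,1\}$ for which the following holds for infinitely many $n$. Let $\mathcal L_b$ be the set of $x$ such that $A$ outputs $b$ on an $\eta$-noisy view of $x$, except with probability $e^{-\kappa n}$.*

*Consider a one-prover protocol whose honest prover has an $\eta$-noisy view. If it has completeness $2/3$ on $\mathcal L_0$ and soundness error $1/3$ on $\mathcal L_1$, then the verifier makes more than $n^{1-\alpha}$ queries. This holds even if the verifier queries $x$ itself, and cheating provers may only run the honest algorithm on a hard-wired string.*

*Proof.* Fix an integer $d>1/\alpha$ and let $\nu=(2\eta(1-2\eta))^d$. Let $m$ be a large multiple of $2d^2$. The input consists of $m$ blocks of length $\ell=\lceil16d\nu^{-2}\ln m\rceil$, so $n=m\ell$.

Call a set of $d$ blocks *biased* if their coordinatewise product has average at least $\nu/2$. The algorithm $A$ greedily finds a maximal family of disjoint biased sets. It outputs $1$ if the family has at least $J=m/(2d^2)$ members.

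We apply Fact 3.1 in two experiments. In Experiment 0, $c$ is uniform. In Experiment 1, the blocks are partitioned at random into groups of size $d$, and $c$ is uniform subject to the coordinatewise product of each group being all ones. Let $u$ be an $\eta$-noisy view of $x$.

In Experiment 0, $u$ is uniform. By Hoeffding's inequality, it has $J$ disjoint biased sets with probability at most $(m^de^{-\nu^2\ell/8})^J=e^{-\Omega(n)}$.

In Experiment 1, condition on $c$ and the partition. The products of $u$ within the groups are independent bits of mean $\nu$. Each group therefore fails to be biased with probability at most $e^{-\nu^2\ell/8}$, independently. So at least $m/(2d)$ groups are biased, except with probability $e^{-\Omega(n)}$. A maximal family meets every biased group, and each of its members meets at most $d$ groups. Hence $A(u)=1$.

By Markov's inequality, for small enough $\kappa$, Experiment $b$ has $x\in\mathcal L_b$ with probability $1-o(1)$.

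In both experiments, let the prover run the honest algorithm on $g$. Experiment 0 is an honest execution, so the verifier accepts with probability at least $2/3-o(1)$. In Experiment 1 it accepts with probability at most $1/3+o(1)$.

Now sample each block of $c$ only when the verifier first queries it. The experiments are identical until all $d$ blocks of some group have been queried. In Experiment 0 the partition is independent of the execution. With $q$ queries, this event thus has probability at most $(m/d)(q/m)^d$. For $q\le n^{1-\alpha}$ this is $o(1)$, a contradiction. □

### 3.2 Two Provers Need $n/k$ Queries

**Theorem 3.3.** *Fix $0<\eta_b^{\mathcal P}\le\eta^\star<1/2$, and let $A$ be the majority function. There is $\kappa>0$ such that, for $3\le k\le\kappa n$, every refereed noisy proof for $A$ with error $1/10$ makes $\Omega(n/k)$ queries. This holds even for a clean verifier and known rates.*

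*Proof.* Let $\rho=1-2\eta_b^{\mathcal P}$, $\rho^\star=1-2\eta^\star$ and $\gamma=\sqrt{8k/n}/\rho^\star$. We can make $\gamma$ small by the choice of $\kappa$. Name the provers $+$ and $-$.

In world $b\in\{\pm1\}$, the bits $x_i$ are independent with mean $b\gamma$. Prover $b$ is honest, with view $y^b\sim\Pi(\rho x)$. The other prover draws independent bits $y_i^{-b}$ with means $\rho x_i-2b\rho\gamma$ and follows the protocol on $y^{-b}$.

With probability at least $1-e^{-k}$ we have $b\sum_ix_i\ge\gamma n/2$. In that case $\{b\}$ is $k$-typical, by Hoeffding's inequality. The verifier must then output $b$ or accuse $-b$. So it identifies the world with probability at least $0.85$.

In both worlds, $\mathbb E[y_i^\pm]=\pm\rho\gamma$ and $\mathbb E[y_i^+y_i^-]=\rho^2(1-2\gamma^2)$. Hence $(y^+,y^-)$ has the same distribution in both. Give this pair to the verifier, which can then simulate the provers.

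Given the pair, the bits $x_i$ are independent. The eight probabilities of the triple $(x_i,y_i^+,y_i^-)$ are bounded away from zero and differ by $O(\gamma)$ between the worlds. Each query therefore adds $O(\gamma^2)$ to the KL divergence between the verifier's views in the two worlds. Pinsker's inequality gives $q=\Omega(1/\gamma^2)=\Omega(n/k)$. □

## 4 Positive Results

**Theorem 4.1** (Main theorem)**.** *Fix constants $\eta_b^{\mathcal P}<\eta^\star<1/2$ and $\eta_b^{\mathcal V}<1/2$. There is a constant $C$ such that the following holds for all $\delta\in(0,1/2]$ and $C\ln(1/\delta)\le k\le n$.*

*Every $A:\{\pm1\}^n\to\mathbb R$ has a refereed noisy proof with error $\delta$ in which an honest prover only sends its view. The verifier reads at most $C(n/k)\ln(1/\delta)$ uniformly random positions of its own view. It runs in time $\mathrm{poly}(n)$ with oracle access to $A$.*

### 4.1 A Next-Bit Lemma for Noisy Strings

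**Lemma 4.2.** *For every $\theta\in(0,1)$ there are $c=c(\theta)\in(0,1)$ and a randomized algorithm with the following properties. It is given $k\ge1/c$ and oracle access to $F:\{\pm1\}^m\to\{0,1\}$. It reads $\mu_1,\dots,\mu_m\in[-\theta,\theta]$ in order, and outputs $p_i\in[-1,1]$ before reading $\mu_i$. It runs in time $\mathrm{poly}(m,k)$, and always $\sum_ip_i^2\le k$. If*

$$\Pr_{t\text{ uniform}}[F(t)=1]\ge\tfrac13\qquad\text{and}\qquad\Pr_{t\sim\Pi(\mu)}[F(t)=1]\le e^{-k},$$

*then $\sum_ip_i\mu_i\ge ck$, except with probability $e^{-ck}$.*

*Proof.* Set

$$\beta=\min(1-\theta,\tfrac12),\qquad K=32/\beta,\qquad L=\ln(2/\beta),\qquad B=k/(4L).$$

By taking $c$ small we may assume that $k$ is large in terms of $\beta$. In particular $B\ge1$.

The algorithm builds an auxiliary string $t\in\{\pm1\}^m$, one bit per step. Let $M_i$ be the probability that $F=1$ on a uniform completion of $t_1,\dots,t_i$. Define the potential $W_i=K/M_i\ge K$. At step $i$, let $M^+$ and $M^-$ be the values that $M_i$ would take for $t_i=+1$ and $t_i=-1$, and put

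$$b_i=\frac{2K(M^+-M^-)}{(M^++M^-)^2}.$$

Then $M_i=M_{i-1}(1+b_it_i/W_{i-1})$, and therefore

$$W_i-W_{i-1}=-\psi(b_it_i),\qquad\text{where }\ \psi(z)=\frac{z}{1+z/W_{i-1}}.\tag{1}$$

**The algorithm.** Step $i$ is *active* if $\sum_{j<i}p_j^2<B$.

1. If the step is active, estimate $M^+$ and $M^-$ by sampling, and compute from them an estimate $\hat b_i$ of $b_i$. (Take $\hat b_i=0$ if both estimates are zero.) Output $p_i=-\hat b_i$, truncated to $[-1,1]$. If the step is not active, output $p_i=0$.
2. Read $\mu_i$. If $|p_i|=1$, set $t_i=-p_i$. Otherwise draw $t_i$ with mean $\mu_i-\beta p_i$.

In every execution $\sum_ip_i^2\le B+1\le2B\le k$.

**The potential grows slowly.** Let $\epsilon=1/(2m)$, and call an active step *accurate* if $|\hat b_i-b_i|\le\epsilon$. Consider an accurate step with $M_{i-1}>0$, and let $z=-p_it_i-\epsilon$.

We claim that $b_it_i\ge z$. If $|p_i|<1$, this holds because $\hat b_i=-p_i$. If $|p_i|=1$, it holds because $\hat b_it_i=|\hat b_i|\ge1=-p_it_i$.

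Since $|z|\le2$ and $W_{i-1}\ge64$, it follows that $M_i>0$. The function $\psi$ is increasing on $(-W_{i-1},\infty)$, and $\psi(z)\ge z-2z^2/K$. Using $z^2\le2p_i^2+2\epsilon^2$ in (1), we get

$$W_i-W_{i-1}\le p_it_i+\frac\beta8\,p_i^2+\frac1m.\tag{2}$$

**The estimates are efficient.** We have $W_0\le3K$, and the right side of (2) is at most $3$. As long as all steps have been active and accurate, $W_i\le3K+3m$, and so $M_i\ge1/(4m)$.

In this range the partial derivatives of $b_{i+1}$ with respect to $M^\pm$ are $O(Km^2)$. It therefore suffices to estimate $M^\pm$ to within a small multiple of $1/(Km^3)$. With $\mathrm{poly}(m,k)$ fresh samples, this fails with probability at most $e^{-k}/m$. By induction, all active steps are accurate except with probability $e^{-k}$.

**The budget is used up.** Fix the coins used for estimation. Let $P$ be the resulting distribution of $t$, and let $P_0=\Pi(\mu)$. Given the past, consider the second moment under $P_0$ of the likelihood ratio of $t_i$.

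- If $|p_i|=1$, it equals $1/P_0(t_i=-p_i)\le2/\beta$.
- Otherwise it equals $1+\beta^2p_i^2/(1-\mu_i^2)\le1+\beta p_i^2$.

In both cases it is at most $e^{Lp_i^2}$. Since $\sum_ip_i^2\le2B$ on every path, $\mathbb E_{P_0}[(P/P_0)^2]\le e^{2LB}=e^{k/2}$. By Fact 2.2, $P[F(t)=1]\le e^{-k/4}$.

On the other hand, if all $m$ steps are active and accurate, then $F(t)=M_m>0$. So, except with probability $e^{-k}+e^{-k/4}$, all active steps are accurate and some step is not active. In that case $\sum_ip_i^2\ge B$.

**The bets win.** Sum (2) over the active steps, which form a prefix. The potential stays positive, so

$$\sum_ip_it_i\ge-\frac\beta8\sum_ip_i^2-3K-1.\tag{3}$$

At every step, $\mathbb E[p_it_i\mid\text{past}]\le p_i\mu_i-\beta p_i^2$. This is an equality when $|p_i|<1$. When $|p_i|=1$, the left side is $-1$, and $p_i\mu_i\ge-1+\beta$. By Fact 2.3, except with probability $2e^{-\beta^2B/256}$,

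$$\sum_ip_it_i\le\sum_ip_i\mu_i-\beta\sum_ip_i^2+\frac{\beta B}8.\tag{4}$$

Combining (3) and (4) with $\sum_ip_i^2\ge B$ gives

$$\sum_ip_i\mu_i\ge\tfrac34\beta B-3K-1\ge\tfrac12\beta B.$$

Since $B=\Omega(k)$, the lemma follows for small enough $c$. □

We use the lemma in the following form. Given an oracle $G$ and a vector $s$, a *predictor* is a vector $p\in[-1,1]^m$ with $\sum_ip_i^2\le k$ in which each $p_i$ depends only on $G$, the algorithm's coins, and $s_1,\dots,s_{i-1}$.

**Corollary 4.3** (The procedure $\mathsf{Compare}$)**.** *Let $\theta,c,k$ be as in Lemma 4.2. Given $s\in[-1,1]^m$ and an oracle $G:\{\pm1\}^m\to\mathbb R$, one can compute a number $a$ and four predictors in time $\mathrm{poly}(m,k)$, with the following guarantee.*

*Let $I$ be an interval such that $\Pr[G(t)\notin I]\le e^{-k}$ for $t\sim\Pi(\theta s)$ or for $t\sim\Pi(-\theta s)$. Then, except with probability $2e^{-ck}$, either $a\in I$ or one of the predictors satisfies $|\sum_ip_is_i|\ge ck$.*

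*Proof.* Let $a$ be the median of $G$ on $O(k)$ uniform inputs. Except with probability $e^{-k}$, each of the events $G\le a$ and $G\ge a$ has uniform probability at least $1/3$. Run Lemma 4.2 with $F$ the indicator of each event, and with $\mu=\theta s$ and $\mu=-\theta s$. If $a\notin I$, one of the two events implies $G\notin I$. So one of the four runs satisfies the hypotheses of the lemma. □

### 4.2 The Protocol with Approximately Known Rates

Write

$$\rho=1-2\eta_b^{\mathcal P},\qquad\sigma=1-2\eta_b^{\mathcal V},\qquad\rho^\star=1-2\eta^\star,\qquad\theta=\rho^\star/\rho\in(0,1).$$

The actual correlations of the honest prover and of the verifier are $\rho_{\mathcal P}\ge\rho$ and $\rho_{\mathcal V}\ge\sigma$. Let $c=c(\theta)$, and set

$$k'=k/4,\qquad\tau=c_1\sqrt{k/n},\qquad\pi=C_1\ln(1/\delta)/k.$$

Here $c_1\le\sigma/2$ is a small constant and $C_1$ is a large one. The constant $C$ of Theorem 4.1 is chosen last. In particular it ensures that $\pi\le1-\theta$ and $k'\ge1/c$. Constants hidden in this subsection depend only on $\rho,\sigma,\rho^\star$.

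Let $y^1,y^2$ be the provers' messages. For now, the verifier is also given positive numbers $\hat r_1,\hat r_2,\hat\sigma$, meant as estimates of the three correlations. It proceeds as follows.

1. For $j=1,2$, draw $z^j\sim\Pi(\min(1,\rho/\hat r_j)\,y^j)$.
2. Put each $i\in[n]$ in a set $R$ with probability $1-\theta$. Put each element of $R$ in a set $Q$ with probability $\pi/(1-\theta)$. If $|Q|>2\pi n$, stop with an arbitrary output.
3. Let $E=R\cup\{i:z_i^1\ne z_i^2\}$. For $t\in\{\pm1\}^E$, let $w(t)$ equal $t$ on $E$ and the common value of $z^1,z^2$ elsewhere. For $i\in E$, let $s_i=(z_i^1-z_i^2)/2$.
4. Run $\mathsf{Compare}$ on $G=A\circ w$ and $s$, with parameter $k'$. This gives a number $a$ and four predictors.
5. Read $v$ on $Q$. For each predictor $p$ and each $j$, compute
$$S_j(p)=\sum_{i\in Q}p_i\Big(z_i^j-\frac\rho{\hat\sigma}\,v_i\Big).$$
If some $|S_j(p)|\ge\pi ck'/2$, accuse such a $j$. Otherwise output $a$.

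**Lemma 4.4.** *Suppose that prover $h$ is honest and $I$ is $k$-typical. Suppose the estimates are fixed numbers with $|\hat r_h-\rho_{\mathcal P}|\le\tau$ and $|\hat\sigma-\rho_{\mathcal V}|\le\tau$. Then the verifier accuses $h$ or outputs a number outside $I$ with probability at most $\delta/250$.*

*Proof.* The other prover's message is independent of $y^h$ and $v$, so we fix it.

We have $z^h\sim\Pi(\rho'x)$ with $\rho'=\rho_{\mathcal P}\min(1,\rho/\hat r_h)$. If $\hat r_h\le\rho$, then $\rho\le\rho'=\rho_{\mathcal P}\le\rho+\tau$. Otherwise $|\rho'-\rho|=\rho|\rho_{\mathcal P}-\hat r_h|/\hat r_h\le\tau$. So $|\rho'-\rho|\le\tau$ in both cases.

**The sample is representative.** By a Chernoff bound and $k\le n$, we have $|Q|\le2\pi n$ except with probability $e^{-\pi k/3}$.

Condition on $z^1$, $z^2$, $E$ and the coins of $\mathsf{Compare}$. This fixes the predictors. A coordinate with $s_i\neq0$ lies in $E$ whether or not it lies in $R$. Hence the elements of $E$ belong to $Q$ independently, with probability $\pi$ when $s_i\ne0$ and $\pi/(1-\theta)$ when $s_i=0$.

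Recall that $|p_i|\le1$ and $\sum_ip_i^2\le k'$. By Bernstein's inequality, except with probability $O(e^{-\Omega(\pi k)})$, all four predictors satisfy

$$\sum_{i\in Q}p_i^2\le\frac{2\pi k'}{1-\theta}\qquad\text{and}\qquad\Big|\sum_{i\in Q}p_is_i-\pi\sum_{i\in E}p_is_i\Big|\le\frac{\pi ck'}2.\tag{5}$$

**The honest prover is not accused.** Condition instead on $R$, $Q$, the other string $z^{3-h}$, the bits of $z^h$ outside $Q$, and the coins of $\mathsf{Compare}$. Because $Q\subseteq R$, this fixes $E$ and $G$.

The pairs $(z_i^h,v_i)$ for $i\in Q$ are still independent, with their original distributions. Each $p_i$ depends only on earlier pairs. The variable $X_i=z_i^h-(\rho/\hat\sigma)v_i$ satisfies

$$|X_i|\le3/\sigma,\qquad|\mathbb EX_i|=|\rho'-\rho\rho_{\mathcal V}/\hat\sigma|\le3\tau/\sigma.$$

By Fact 2.3, the probability that (5) holds and yet $|\sum_{i\in Q}p_i(X_i-\mathbb EX_i)|\ge\pi ck'/4$ is $O(e^{-\Omega(\pi k)})$. Under (5) and $|Q|\le2\pi n$, Cauchy–Schwarz gives

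$$\Big|\sum_{i\in Q}p_i\,\mathbb EX_i\Big|\le\frac{3\tau}\sigma\sqrt{|Q|\sum_{i\in Q}p_i^2}=O\big(\pi\tau\sqrt{nk}\big)=O(c_1\pi k).$$

For small $c_1$ this is less than $\pi ck'/4$. So $|S_h(p)|<\pi ck'/2$ for all four predictors.

**A wrong number is not output.** Draw $t\sim\Pi(\theta s)$ if $h=1$, and $t\sim\Pi(-\theta s)$ if $h=2$. Fix $z^1,z^2$, and consider $w(t)$ over the choice of $R$ and $t$. Its coordinates are independent.

- If $z_i^1\ne z_i^2$, coordinate $i$ has mean $\theta z_i^h$.
- If $z_i^1=z_i^2$, coordinate $i$ is uniform when $i\in R$ and equals $z_i^h$ otherwise. Again it has mean $\theta z_i^h$.

Thus $w(t)\sim\Pi(\theta z^h)$, whatever the other prover sent. Averaging over $z^h$ gives $w(t)\sim\Pi(\theta\rho'x)$. Since $|\theta\rho'-\rho^\star|\le\tau$, Fact 2.2 yields, for small $c_1$,

$$\Pr[G(t)\notin I]\le e^{-k/2+O(\tau^2n)}\le e^{-k/3}.$$

By Markov's inequality, except with probability $e^{-k/12}$ over $(z^1,z^2,R)$, we have $\Pr_t[G(t)\notin I]\le e^{-k'}$.

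Corollary 4.3 now applies. Except with probability $2e^{-ck'}$, either $a\in I$ or some predictor has $|\sum_{i\in E}p_is_i|\ge ck'$. In the second case, (5) gives

$$|S_1(p)-S_2(p)|=2\Big|\sum_{i\in Q}p_is_i\Big|\ge\pi ck'.$$

One of $|S_1(p)|,|S_2(p)|$ then reaches the threshold, so the verifier makes an accusation and does not output $a$.

The total failure probability is $O(e^{-\Omega(\pi k)})$. This is at most $\delta/250$ for large $C_1$. □

### 4.3 Unknown Noise Rates

*Proof of Theorem 4.1.* It remains to produce the estimates. Let prover $h$ be honest, and fix the other message $y^l$. Put $r_h=\rho_{\mathcal P}$ and $r_l=\langle x,y^l\rangle$. Then

$$\mathbb E\langle y^1,v\rangle=r_1\rho_{\mathcal V},\qquad\mathbb E\langle y^2,v\rangle=r_2\rho_{\mathcal V},\qquad\mathbb E\langle y^1,y^2\rangle=r_1r_2.\tag{6}$$

Let $\tau_0=c_2\tau$ for a small constant $c_2$. The verifier estimates the three inner products from $O(\tau_0^{-2}\ln(1/\delta))$ random positions. It rounds the results to multiples of $\tau_0$, obtaining $e_1,e_2,e_{12}$.

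Apply Hoeffding's inequality once to the noise and once to the positions, using $k\ge C\ln(1/\delta)$ for the former. Except with probability $\delta/2$, all three numbers are within $2\tau_0$ of the values in (6). Call such a triple *good*.

If $e_j<\rho\sigma/2$, the verifier accuses $j$. For a good triple it does not accuse $h$, because $r_h\rho_{\mathcal V}\ge\rho\sigma$. If nobody is accused, it runs the protocol of Section 4.2, with fresh coins, on

$$\hat\sigma=\sqrt{e_1e_2/e_{12}},\qquad\hat r_j=e_j/\hat\sigma.$$

Suppose the triple is good and nobody was accused. Then $r_l\ge\rho\sigma/4$, so all three values in (6) are at least $\rho^2\sigma/4$. The formulas above are Lipschitz near such values, and at the exact values they return $\rho_{\mathcal V}$ and $r_j$. For small $c_2$, the estimates are therefore accurate to within $\tau$.

The estimates depend on the views, while Lemma 4.4 concerns fixed numbers. However, there are at most $5^3$ good triples, and this list does not depend on $y^h$ or $v$. A union bound over the list bounds the total error by $\delta/2+125\cdot\delta/250=\delta$.

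The number of queries is $2\pi n+O(\tau_0^{-2}\ln(1/\delta))=O((n/k)\ln(1/\delta))$. The queried positions are uniformly random and independent of the messages. □

### 4.4 Extensions

**Remark 4.5** (Equal rates)**.** *Suppose $A$ has error $e^{-\kappa n}$ at the rate $\eta_b^{\mathcal P}>0$ itself, for a constant $\kappa$. By Fact 2.2, it has error $e^{-\kappa n/3}$ at a slightly larger constant rate. So Theorem 4.1 applies, with $O(\ln(1/\delta))$ queries.*

**Corollary 4.6** (Many provers, and no accusations)**.** *In the setting of Theorem 4.1, suppose that the honest prover's rate is known, or that $I$ is $k$-typical at that rate as well. Let there be $N\ge2$ provers, at least one of them honest, and let $k\ge C\ln(4N/\delta)$. Then a verifier with $O((n/k)\ln(N/\delta))$ queries outputs a number in $I$ with probability at least $1-\delta$.*

*Proof.* For each ordered pair $j\ne l$, run Theorem 4.1 with error $\delta/(4N)$, using the same queried positions in all runs. If a run accuses one prover, apply $A$ to the other's message. When the rate is known, first add noise to bring it to $\eta^\star$. Call the result of the run $a_{jl}$.

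With probability at least $1-\delta$, we have $a_{jl}\in I$ for all pairs that include the honest prover $h$. Output $\min_j\max_{l\ne j}a_{jl}$. The maximum of row $h$ lies in $I$, and the maximum of any other row $j$ is at least $a_{jh}\in I$. So the output lies in $I$. □

For the next corollary, the provers post their messages on a shared board, as in doubly-efficient debate [BIP24]. They read the board in full, while the verifier only queries it. The first two messages are posted simultaneously.

**Corollary 4.7** (A sublinear-time verifier)**.** *Suppose $A$ runs in polynomial time and outputs $\mathrm{polylog}(n)$ bits. In the shared-board model, Theorem 4.1 holds with polynomial-time provers and verifier time $(n/k)\cdot\mathrm{polylog}(n/\delta)$.*

*Proof.* Each prover posts its view and a long random string. The XOR of the two random strings is uniform and independent of both posted views. The verifier chooses $Q$ and the positions of Section 4.3, and announces them together with its bits at these positions.

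The XOR supplies all remaining coins, including those for choosing $R$ given $Q$. What is left of the original verifier is now a deterministic polynomial-time computation on public data. Prover 1 posts its Cook–Levin tableau. Prover 2 sends the output and, if there is one, the index of a cell that is inconsistent with the preceding row or with the input.

The verifier checks that cell. It believes prover 2 if the cell is inconsistent, and prover 1 otherwise. If either prover is honest, it learns the true output. □

Finally, we drop all knowledge of the noise channel. Let $\mathcal D=D_1\times\dots\times D_n$ be an unknown product distribution on $\Sigma^n$, for any finite alphabet $\Sigma$. The honest prover and the verifier hold independent samples of $\mathcal D$, and the cheater knows $\mathcal D$. For $e\in\Sigma^n$, let $\mathcal D_{\alpha,e}$ be obtained from $\mathcal D$ by replacing each coordinate $i$ with $e_i$, independently with probability $\alpha$.

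**Theorem 4.8** (Arbitrary channels)**.** *For every $\alpha\in(0,1/2)$ there is $C$ such that the following holds for $\delta\le1/2$ and $C\ln(1/\delta)\le k\le n$. Let $A:\Sigma^n\to\mathbb R$. Let $I$ be an interval with $\Pr_{u\sim\mathcal D_{\alpha,e}}[A(u)\notin I]\le e^{-k}$ for every string $e$. Two provers send their samples, and at least one is honest. Then a polynomial-time verifier with oracle $A$, reading $C(n/k)\ln(1/\delta)$ random positions of its sample $v$, outputs a number in $I$ with probability at least $1-\delta$.*

*Proof.* Let $\theta=1-2\alpha$, $c=c(\theta)$, $k'=k/2$ and $\pi=C_1\ln(1/\delta)/k$. The verifier puts each $i$ in $Q$ with probability $\pi$, stopping if $|Q|>2\pi n$. Let $z^1$ equal $v$ on $Q$ and $y^1$ elsewhere, and let $z^2=y^2$.

It draws a uniform $s\in\{\pm1\}^n$ and defines $w_i(s_i)=z_i^1$ and $w_i(-s_i)=z_i^2$. It runs $\mathsf{Compare}$ on $s$ and $G(t)=A(w_1(t_1),\dots,w_n(t_n))$, with parameter $k'$.

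If no predictor has $|\sum_ip_is_i|\ge ck'$, it outputs $a$. Otherwise it takes the first such predictor and tests whether

$$\Big|\sum_{i\in Q}p_is_i\Big|\ge\frac{\pi ck'}2\qquad\text{and}\qquad\sum_{i\in Q}p_i^2\le2\pi k'.\tag{7}$$

It outputs $A(y^1)$ if (7) holds, and $A(y^2)$ otherwise.

Let $h$ be honest. Then $z^h\sim\mathcal D$ is independent of $z^{3-h}$. Draw $t\sim\Pi(\theta s)$ if $h=1$, and $t\sim\Pi(-\theta s)$ if $h=2$. Given $z^{3-h}$, the input of $A$ in $G(t)$ is distributed as $\mathcal D_{\alpha,z^{3-h}}$. By Markov's inequality and Corollary 4.3, the verifier outputs a wrong $a$ with probability $O(e^{-\Omega(k)})$.

Averaging the hypothesis over $e\sim\mathcal D$ shows that $A(y^h)\in I$ except with probability $e^{-k}$. It remains to show that the test (7) selects $h$.

If $h=1$, then $z^1\sim\mathcal D$ whatever $Q$ is. So $Q$ is independent of $s$ and the predictors. By Bernstein's inequality, the chosen predictor fails (7) with probability $O(e^{-\Omega(\pi k)})$.

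If $h=2$, then for $i\in Q$ the symbols $z_i^1,z_i^2$ are i.i.d. Given $Q$, the tables $w_i$ and the bits of $s$ outside $Q$, the bits of $s$ in $Q$ are therefore uniform. By Fact 2.3, each predictor satisfies (7) with probability $O(e^{-\Omega(\pi k)})$. Taking $C_1$ and then $C$ large completes the proof. □

## 5 Noisy PAC Verification with One Prover

We use the model of [AGR26, Definition 5.1], under the uniform distribution and with a known constant rate $\eta\in(0,1/2)$. The data is now a function $f:\mathbb F_2^n\to\{\pm1\}$. The honest prover queries an $\eta$-noisy view of $f$, and the verifier gets random examples from an independent $\eta$-noisy view.

The verifier outputs a hypothesis or rejects. Except with the failure probability, it does not reject the honest prover, and no prover makes it output a hypothesis whose error exceeds that of the best concept by more than $\varepsilon$.

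### 5.1 Below the Floor, Verification Implies Learning

An *$\alpha$-refuter* for a class $\mathcal C$ receives i.i.d. labeled examples with uniformly distributed points. With probability $2/3$, it says "noise" if the labels are independent uniform bits, and "structure" if some concept has correlation at least $\alpha$ with the labels. Kothari and Livni [KL18] show that an $\alpha$-refuter running in time $T$ gives an agnostic learner from random examples, with excess error $\alpha+\tau$ and running time $\mathrm{poly}(T,1/\tau)$.

**Theorem 5.1.** *Suppose $\mathcal C$ is noisy PAC verifiable with excess error $\varepsilon$ and failure probability $1/5$. Suppose the prover, the verifier and the hypothesis run in time $T$, where $n\le T=2^{o(n)}$. Then for every constant $\tau>0$, the class $\mathcal C$ has an $(\varepsilon/\eta+\tau)$-refuter running in time $\mathrm{poly}(T)$. Hence it is agnostically learnable from random examples in time $\mathrm{poly}(T)$, with excess error $\varepsilon/\eta+2\tau$.*

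*Proof.* The example points are distinct with probability $1-o(1)$. So we may regard the labels as values of a random function $c$ with independent entries. Sample a uniform function $g$ lazily, and define $f$ from $c$ and $g$ as in Fact 3.1. We can generate examples of $f$, with or without noise, from examples of $c$.

Simulate the protocol, giving the honest prover's algorithm the oracle $g$. Say "noise" if the verifier outputs a hypothesis whose correlation with $f$, on $O(1/(\eta\tau)^2)$ fresh examples, is below $\eta\tau$. Otherwise say "structure".

If the labels are uniform, the execution is honest by Fact 3.1. So a hypothesis is output with probability at least $4/5$. With probability $1-o(1)$ the fresh points were not seen during the execution, and then their labels are independent of the hypothesis. The refuter says "noise" with probability at least $2/3$.

Now suppose some concept has correlation at least $\varepsilon/\eta+\tau$ with the labels. With probability $1-o(1)$, its correlation with $f$ is at least $2\varepsilon+2\eta\tau-o(1)$. Apply soundness for each fixed pair $(f,g)$. With probability at least $4/5-o(1)$, the verifier rejects or outputs a hypothesis of correlation at least $2\eta\tau-o(1)$. The refuter says "structure" with probability at least $2/3$. □

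### 5.2 The Exact Threshold for Heavy Fourier Coefficients

A set $\Gamma\subseteq\mathbb F_2^n$ is *$\varepsilon$-top* if $|\hat f(\gamma)|\le|\hat f(\gamma')|+\varepsilon$ for all $\gamma\notin\Gamma$ and $\gamma'\in\Gamma$. The verifier's task is now to output an $\varepsilon$-top set of a given size $t$, with failure probability $1/10$.

**Theorem 5.2.** *Fix constants $\eta\in(0,1/2)$ and $\varepsilon\in(0,1)$.*

1. *If $\varepsilon>2\eta$, the task has a three-message protocol with $O(1)$ verifier examples, in which both parties run in time $\mathrm{poly}(n,t)$.*
2. *If $\varepsilon<2\eta$, a polynomial-time protocol for $t=1$ would solve decisional LPN in polynomial time, for some constant positive noise rate and polynomially many samples.*

*Proof.* For Item 2, let $\{\gamma\}$ be the output, and estimate the sign of $\hat f(\gamma)$ from further examples. This verifies the class of parities with excess error $\varepsilon/2+\tau$, for any constant $\tau>0$. For small $\tau$, Theorem 5.1 gives an $\alpha$-refuter with $\alpha<1$. Such a refuter distinguishes LPN samples of noise rate $(1-\alpha)/2$ from uniform ones.

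For Item 1, let $\rho=1-2\eta$ and $\tau=(\varepsilon-2\eta)/7$. Let $d$ be the least integer with $2^d\ge243\tau^{-12}$, and let $g$ be the honest prover's view.

1. Using the Goldreich–Levin algorithm [GL89], the prover sends a list $\Lambda$ of size at most $4/\tau^4$ containing every $\gamma$ with $|\hat g(\gamma)|\ge\tau^2$. The verifier rejects longer lists.
2. The verifier takes $O(1/(\rho\tau)^2)$ examples $(x_j,b_j)$. For each, it picks a uniform matrix $M_j\in\mathbb F_2^{n\times d}$ and a secret uniform $w_j\in\mathbb F_2^d$. It sends the affine map $\phi_j(w)=x_j+M_j(w+w_j)$, described by $M_j$ and $\phi_j(0)$.
3. The prover returns tables $y_j:\mathbb F_2^d\to\{\pm1\}$, which should equal $g\circ\phi_j$.
4. Let $H_j=\max\{|\hat y_j(\zeta)|:\zeta\notin M_j^{\top}\Lambda\}$. The verifier rejects unless the average of $y_j(w_j)b_j$ is at least $\rho^2-\rho\tau$ and the average of $H_j$ is at most $3\tau$.
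5. From fresh examples, it estimates $\hat f$ on $\Lambda$ to within $\tau$. It outputs the $t$ elements with the largest estimated magnitudes, padding arbitrarily if $|\Lambda|<t$.

Each $\phi_j$ is a uniform affine map, independent of $w_j$. We ignore the $o(1)$ probability that an example point repeats. The constants are chosen so that each average below is within $\rho\tau$ of its mean with probability $0.99$.

**Completeness.** The terms $y_j(w_j)b_j=g(x_j)b_j$ are independent with mean $\rho^2$, so the first test passes.

Let $g'$ be $g$ with its Fourier coefficients in $\Lambda$ removed. Then $\sum_\gamma\widehat{g'}(\gamma)^4\le\tau^4$ and $\|g'\|_\infty\le1+\sqrt{|\Lambda|}\le3/\tau^2$. The functions $g\circ\phi_j$ and $g'\circ\phi_j$ have the same coefficients outside $M_j^\top\Lambda$. Therefore

$$H_j^4\le\sum_\zeta\widehat{g'\circ\phi_j}(\zeta)^4=\mathop{\mathbb E}_{u_1+u_2+u_3+u_4=0}\ \prod_{i=1}^4g'(\phi_j(u_i)).$$

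When $u_1,u_2,u_3$ are distinct, their images are independent and uniform, and $\phi_j(u_4)$ is their sum. Hence

$$\mathbb E[H_j^4]\le\tau^4+3\cdot2^{-d}(3/\tau^2)^4\le2\tau^4.$$

So $\mathbb E[H_j]\le2\tau$, and the second test passes.

**Soundness.** Let $\Delta_j=\mathbb E_w|y_j(w)-f(\phi_j(w))|$. Given all maps and tables, the terms $y_j(w_j)b_j$ are independent with means $\rho(1-\Delta_j)$. So, except with probability $0.01$, passing the first test implies that the average of $\Delta_j$ is at most $2\eta+2\tau$.

Let $\gamma\notin\Lambda$ maximize $|\hat f(\gamma)|$. Define $Z_j=|\widehat{f\circ\phi_j}(M_j^\top\gamma)|$ if $M_j^\top\gamma\notin M_j^\top\Lambda$, and $Z_j=0$ otherwise. Writing $\chi_\gamma$ for the character of $\gamma$, we have

$$\big|\widehat{f\circ\phi_j}(M_j^\top\gamma)\big|=\big|\mathbb E_w[(f\chi_\gamma)(\phi_j(w))]\big|.$$

By Jensen's inequality, the expectation of this quantity is at least $|\hat f(\gamma)|$. The event $M_j^\top\gamma\in M_j^\top\Lambda$ has probability at most $|\Lambda|2^{-d}\le\tau$. So, except with probability $0.01$, the average of $Z_j$ is at least $|\hat f(\gamma)|-2\tau$.

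Since $H_j\ge Z_j-\Delta_j$, passing both tests implies

$$|\hat f(\gamma)|\le3\tau+(2\eta+2\tau)+2\tau=\varepsilon.$$

Thus every coefficient outside $\Lambda$ has magnitude at most $\varepsilon$. By Step 5, an omitted element of $\Lambda$ exceeds a chosen one by at most $2\tau$. The output is therefore $\varepsilon$-top. □
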